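# SVM versus Least Squares SVM in Feature Space: Sharp Rates for the Margin and the Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Xiong proved that on linearly independent data, Least Squares SVM (LS-SVM) is the hard margin SVM of the Mahalanobis distance. They also observed a high correlation between its normal vector and that of the Euclidean SVM. We ask how small this correlation can be when a kernel is applied to $n$ points of $[0,1]^d$, $d\ge3$, and which kernels keep it largest. For the Matérn kernel of smoothness $\nu\in(0,1)$, the worst case has exact order $n^{-1/2+(1-\nu)/(d-1)}$. Over all continuous strictly positive definite kernels, the best exponent is $-1/2+1/(d-1)$. The same rates govern the ratio of the two margins, even when the regularization of LS-SVM is tuned in hindsight. For $k$ classes, $n$ is replaced by $n/k$ in the Matérn rate. The gap also appears in the test error. With the best bounded kernel and with regularization bounded away from zero, LS-SVM learns noiseless halfspaces of margin $\gamma$ with worst-case error of exact order $\min\{1,\gamma^{1-d}/n\}$, whereas linear SVM has error $O(d/n)$.

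## 1 Introduction

The hard margin SVM requires $y_if(x_i)\ge1$ at every training point, and LS-SVM replaces these inequalities by a least squares fit. Ye and Xiong [16] showed that for linearly independent data, unregularized LS-SVM equals the hard margin SVM under the Mahalanobis distance (Hard M-SVM). It also equals the Euclidean one (Hard E-SVM) if the nonzero eigenvalues of the covariance matrix coincide. On real data they compared LS-SVM with Hard E-SVM through the correlation $\mathrm{Corr}_1$ of the normal vectors, and found values around 0.96. They left kernels on low-dimensional data for further study.

A strictly positive definite kernel makes every set of distinct points linearly independent, so the first equivalence always holds. In this paper we determine how badly the second can fail. We find the exact worst-case order of $\mathrm{Corr}_1$ on $n$ points for Matérn kernels of smoothness below one, and the best exponent over all continuous kernels. For the Laplace kernel in three dimensions, the order is $n^{-1/4}$. We then treat the multi-class case and the test error.

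Later work gives conditions under which the two methods agree exactly on random data, both for high-dimensional features [1, 8, 13] and for kernels with suitable spectra [11]. Liang and Recht [12] bound the mistakes of the label interpolant through its norm, and our rates give the largest factor by which that norm can exceed the norm of SVM. Bourdaud and Meyer [4] proved that truncation is bounded on the Sobolev space $H^s$ for $s<3/2$. This keeps the correlation bounded below for rough kernels with $d\le2$, but says nothing for $d\ge3$.

The negative results on interpolation in [2, 14] use noisy labels. So do the lower bounds for all kernels in [7], which apply to SVM as well. Dimension arguments for the squared error [10] do not force errors of sign. Our examples are noiseless, and SVM succeeds on them.

**Notation** Throughout, $d\ge3$ and $I=[0,1]^d$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d$, on parameters declared fixed and, except in Lemma 2.2 and Theorem 4.1, on the kernel. We write $|h|_s^2=\int|\xi|^{2s}|\hat h(\xi)|^2d\xi$.

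### 1.1 An overview of the two methods in feature space

Let $K(x,x')=(\Phi(x),\Phi(x'))$, where $\Phi$ maps $I$ into a separable Hilbert space $H$. We call $K$ *regular* if it is continuous and strictly positive definite. A *decision function* is $f(x)=(w,\Phi(x))+b$, and its margin on a training set is
$$\mathrm{mar}(f)=\min_i y_if(x_i)/\|w\|.$$
In Sections 2 and 3, the training points are distinct and every class occurs.

Hard E-SVM, written $f^E$, minimizes $\|w\|$ subject to $y_if(x_i)\ge1$ for all $i$. For $C>0$, regularized LS-SVM, written $f^C$, minimizes
$$\sum_i(f(x_i)-y_i)^2+C\|w\|^2. \tag{1}$$
For a regular kernel, unregularized LS-SVM $f^0$ is the interpolant of the labels with the least $\|w\|$. It equals Hard M-SVM by [16, Theorem 2.2]. The corresponding normal vectors are $w^E$, $w^C$ and $w^0$. If $n_-$ labels are negative, comparison with the constant function 1 gives
$$\sum_i(f^C(x_i)-y_i)^2+C\|w^C\|^2\le4n_-\qquad(C\ge0). \tag{2}$$

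We study
$$\rho_n(K)=\inf\frac{\mathrm{mar}(f^0)}{\mathrm{mar}(f^E)},\qquad \rho_n^*(K)=\inf\ \sup_{C\ge0}\frac{\mathrm{mar}(f^C)}{\mathrm{mar}(f^E)},$$
where the infima run over training sets of at most $n$ points. Clearly $\rho_n\le\rho_n^*\le1$.

The Matérn kernel $K_\nu$, $\nu>0$, has Fourier transform proportional to $(1+|\xi|^2)^{-s}$, where $s=\nu+d/2$. Its feature space is $H^s(\mathbb R^d)$, with $(w,\Phi(x))=w(x)$, so affine functions on $I$ are decision functions. For $\nu<1$ we have $\|\Phi(x)-\Phi(x')\|\lesssim|x-x'|^\nu$. The Laplace kernel is $K_{1/2}$.

## 2 Sharp rates for binary-class classifications

The main result of this section is Theorem 2.2. We first check that $\rho_n$ is the worst-case value of the correlation used in [16].

**Lemma 2.1** *For a regular kernel,*
$$\frac{(w^E,w^0)}{\|w^E\|\|w^0\|}=\frac{\|w^E\|}{\|w^0\|}=\frac{\mathrm{mar}(f^0)}{\mathrm{mar}(f^E)}.$$

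**Proof** The optimality conditions give $w^E=\sum\alpha_iy_i\Phi(x_i)$, with $\sum\alpha_iy_i=0$ and $\sum\alpha_i=\|w^E\|^2$. Hence $(w^E,w^0)=\sum\alpha_iy_if^0(x_i)=\|w^E\|^2$. Each of the two margins is the reciprocal of the corresponding norm. □

Our difficult training sets lie on parallel layers. Let $0<\delta\le1/(6d)$ and $(a,t)\in\mathcal A=[0,\frac1{4d}]^{d-1}\times[\frac14,\frac13]$. For $j=0,\dots,d$, *layer $j$* consists of the points
$$u_j(z)=(z,\ a\cdot z+t+j\delta),\qquad z\in[0,1]^{d-1}.$$
Their last coordinates lie in $[\frac14,\frac34]$. Put $c_j=(-1)^j\binom dj$, so that $c_0=1$, $\sum c_j=0$ and $\sum|c_j|=2^d$.

The next lemma shows that for every feature map, some choice of layers has centroids that nearly satisfy a linear relation. It combines the Fourier slice identity with finite differencing, a device from discrepancy theory [6].

**Lemma 2.2** *Let $\Psi:\mathbb R^d\to H$ be bounded, Borel, and zero outside $I$. Put*
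$$\varepsilon(\delta)^2=\int\|\Psi(u+\delta e_d)-\Psi(u)\|^2du,\qquad G(z)=\sum_{j=0}^dc_j\Psi(u_j(z)).$$
*The following hold with constants depending only on $d$.*

*(i) For some $(a,t)\in\mathcal A$, the vector $V=\int G(z)dz$ satisfies $\|V\|^2\lesssim\delta^{d-1}\varepsilon(\delta)^2$.*

*(ii) If $m\ge\delta^{1-d}$, then for some $(a,t)\in\mathcal A$ and distinct $z_1,\dots,z_m\in[0,1]^{d-1}$, the vector $V_m=\frac1m\sum_iG(z_i)$ satisfies the same bound.*

**Proof** Regard $V$ as a function of $(a,t)\in\mathbb R^d$. Its Fourier transform in $t$ is $(1-e^{i\delta\omega})^d\hat\Psi(-\omega a,\omega)$. Plancherel's theorem and the substitution $\xi=-\omega a$ give
$$\iint\|V\|^2da\,dt=\frac1{2\pi}\iint\frac{|1-e^{i\delta\omega}|^{2d}}{|\omega|^{d-1}}\|\hat\Psi(\xi,\omega)\|^2d\xi\,d\omega\lesssim\delta^{d-1}\varepsilon(\delta)^2,$$
where we used $|1-e^{i\delta\omega}|^{2d-2}\le(2\delta|\omega|)^{d-1}$. This proves (i).

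For (ii), choose $(a,t)$ and the $z_i$ independently and uniformly. The point $u_0(z_1)$ has a bounded density, so $\mathbb E\|G(z_1)\|^2\lesssim\varepsilon(\delta)^2$. The claim follows from $\mathbb E\|V_m\|^2\le\mathbb E\|V\|^2+\mathbb E\|G(z_1)\|^2/m$. □

The decision functions of a regular kernel need not include the coordinates. The following form of Nöbeling's projection theorem supplies a substitute.

**Lemma 2.3** *For a regular kernel there are decision functions $F=(F_1,\dots,F_d)$ and a Borel map $\sigma:I\to I$ with $F(\sigma(u))=u$ for all $u\in I$.*

**Proof** Let $\phi_1,\phi_2,\dots$ be the coordinates of $\Phi$ in an orthonormal basis. They embed $I$ homeomorphically in $\mathbb R^{\mathbb N}$. Suppose that every $d$ of them have a nowhere dense joint image in $\mathbb R^d$. By Baire's theorem there is $\tau\in\mathbb R^{\mathbb N}$ such that, for every $x\in I$, fewer than $d$ of the numbers $\phi_i(x)-\tau_i$ are rational.

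Let $X_j$ be the set of points at which exactly $j$ are rational. Fixing their indices and values writes $X_j$ as a countable union of relatively closed sets. Each of these embeds in a countable power of the irrationals, and so has dimension at most zero. In a separable metric space, a countable union of closed sets of dimension at most zero has dimension at most zero, and a union of $d$ arbitrary such sets has dimension at most $d-1$ [9]. Thus $I=X_0\cup\dots\cup X_{d-1}$ has dimension at most $d-1$, which is false.

Hence some $d$ coordinates have a compact image with nonempty interior. After an affine change we obtain $F(I)\supseteq I$. Let $\sigma(u)$ be the lexicographically least point of $F^{-1}(u)$. □

We can now bound the performance of all kernels and all regularization parameters at once.

**Theorem 2.1** *Every regular kernel satisfies $\rho_n^*(K)=o(n^{-1/2+1/(d-1)})$. For $0<\nu<1$, we have $\rho_n^*(K_\nu)\lesssim n^{-1/2+(1-\nu)/(d-1)}$.*

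**Proof** Take $F$ and $\sigma$ from Lemma 2.3. For $K_\nu$, take both to be the identity. Let $\chi$ be a Lipschitz function equal to 1 on $[\frac14,\frac34]$ and to 0 outside $(0,1)$. Set $\Psi(u)=\chi(u\cdot e_d)\Phi(\sigma(u))$ on $I$, and $\Psi=0$ elsewhere. For large $n$, apply Lemma 2.2(ii) with
$$M=4^{d+2},\qquad m=\lfloor n/(1+dM)\rfloor,\qquad\delta=m^{-1/(d-1)}.$$

Label the $m$ points $\sigma(u_0(z_i))$ negative. For $j\ge1$, replace each point $\sigma(u_j(z_i))$ by $M$ distinct nearby points, labeled positive. Let $\bar\Phi_j$ be the centroid of the features coming from layer $j$, and put $V'=\sum c_j\bar\Phi_j$. If the replacements are close enough, then $\|V'\|\lesssim m^{-1/2}\varepsilon(\delta)$, and
$$\frac4\delta\big(F_d-a\cdot(F_1,\dots,F_{d-1})-t\big)-2$$
satisfies the SVM constraints. Thus $\mathrm{mar}(f^E)\gtrsim\delta$.

Fix any $C\ge0$, and let $\mu_j$ be the mean of $f^C$ over the points from layer $j$. By Eq. (2), $|\mu_j-1|\le2/\sqrt M=2^{-d-1}$ for $j\ge1$. If $\mathrm{mar}(f^C)>0$, then $\mu_0<0$, and so
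$$(w^C,V')=\sum_jc_j(\mu_j-1)\le-\tfrac12 .$$
In that case $\mathrm{mar}(f^C)\le\mu_1/\|w^C\|\le4\|V'\|$. It follows that
$$\rho_n^*\lesssim\delta^{-1}m^{-1/2}\varepsilon(\delta).$$
Translations are continuous in $L^2$, so $\varepsilon(\delta)\to0$. For $K_\nu$ we have $\varepsilon(\delta)\lesssim\delta^\nu$. □

For the matching lower bound we must turn an arbitrary separator into an interpolant of controlled norm. We count, at each scale, the places where the separator passes from $-1$ to $1$. We begin with a local approximation estimate of standard type.

**Lemma 2.4** *Fix $\nu>0$, $R\ge1$, $r\ge2$ and an integer $p>\nu+d/r$. For $h\in H^s(\mathbb R^d)$ and $z\in\mathbb Z^d$, let $E(z)$ be the uniform distance on $Q_z=z+[-R,R]^d$ from $h$ to the polynomials of degree less than $p$. Then $\|E\|_{\ell^r}\lesssim|h|_s$.*

**Proof** If $\hat g$ is supported in $|\xi|\le\Lambda$ with $\Lambda\ge1$, the Plancherel–Pólya inequality states that
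$$\sum_z\sup_{Q_z}|g|^2\lesssim\Lambda^d\|g\|_2^2. \tag{3}$$
Let $B=|h|_s$. Write $h=\sum_{j\in\mathbb Z}h_j$, where $\hat h_j$ is the restriction of $\hat h$ to $2^j\le|\xi|<2^{j+1}$. The series converges uniformly because $\hat h\in L^1$. Hence $E\le\sum E_j$, where $E_j$ is defined from $h_j$.

For $j\ge0$, Eq. (3) gives $\|E_j\|_{\ell^r}\le\|E_j\|_{\ell^2}\lesssim2^{-j\nu}B$. For $j<0$, Taylor's formula bounds $E_j(z)$ by the derivatives of $h_j$ of order $p$ on $Q_z$. Eq. (3) with $\Lambda=1$ gives $\|E_j\|_{\ell^2}\lesssim2^{j(p-s)}B$, and Cauchy–Schwarz in frequency gives $\|E_j\|_{\ell^\infty}\lesssim2^{j(p-\nu)}B$. Therefore $\|E_j\|_{\ell^r}\lesssim2^{j(p-\nu-d/r)}B$. Both series converge. □

The following count is the key to the lower bound. Its third step uses Peetre's embedding of a Besov space into the functions of bounded quadratic variation [15], whose short proof we include.

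**Lemma 2.5** *Let $0<\nu<1$ and $q=(d-1)/(1-\nu)>2$. Let $f=h+b$, with $h\in H^s(\mathbb R^d)$ and $b\in\mathbb R$. The number of $z\in\mathbb Z^d$ such that $f$ takes both a value $\ge1$ and a value $\le-1$ on $z+[-5,5]^d$ is $\lesssim|h|_s^q$.*

**Proof** Let $B=|h|_s$.

*Step 1: cubes where $f$ is far from affine.* Since $2-\nu-d/q=1-1/q>0$, Lemma 2.4 applies with $p=2$, $r=q$ and $R=10d$. The number of $z$ with $E(z)>1/4$ is therefore $\lesssim B^q$.

*Step 2: from the remaining cubes to lines.* For each remaining $z$ in the count, choose an affine $P$ with $|f-P|\le1/4$ on $Q_z$. Then $P$ vanishes at some $x_0\in z+[-5,5]^d$, and its largest partial derivative satisfies $|\partial_iP|\ge3/(20d)$. For $v\perp e_i$ with $\|v\|_\infty\le1$, consider the segment with endpoints $x_0+v\pm8de_i$. It lies in $Q_z$. At its endpoints $P$ has opposite signs and modulus at least $7d|\partial_iP|>1$. So $f$ has opposite signs there, with modulus at least $1/2$.

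Call such a segment a *crossing segment*. Each remaining $z$ supplies one on a set of parallel lines of measure $2^{d-1}$. Fix a coordinate direction, index its lines by $x'\in\mathbb R^{d-1}$, and let $J(x')$ count the $z$ that supply a segment on line $x'$. It suffices to prove $\int J\,dx'\lesssim B^q$.

*Step 3: one line.* Let $\varphi$ be the restriction of $h$ to line $x'$, and let $W(x')=|\varphi|_s$. Plancherel's theorem gives $\int W^2dx'\lesssim B^2$, so we may assume $W(x')<\infty$. Cauchy–Schwarz gives
$$|\hat\varphi(\omega)|^2\lesssim|\omega|^{d-1-2s}\int|\hat h(\omega,\xi')|^2|(\omega,\xi')|^{2s}d\xi',$$
and hence $|\varphi|_{\nu+1/2}\lesssim B$. The dyadic frequency pieces $\varphi_j$ of $\varphi$ therefore satisfy
$$T:=\sum_j2^{3j/2}\|\varphi_j\|_2\lesssim\sum_j\min\{2^{j(1-\nu)}B,\ 2^{-j(s-3/2)}W\}\lesssim B^{1-2/q}W^{2/q}. \tag{4}$$
Here we used $(1-\nu)+(s-\frac32)=\frac{d-1}2$. In particular $\omega\hat\varphi\in L^1$, so $\varphi'$ is continuous and tends to zero at infinity.

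For real numbers, $|x-y|^2\le2\big|x|x|-y|y|\big|$. So for disjoint intervals $[\alpha_l,\beta_l]$,
$$\sum_l|\varphi_j'(\beta_l)-\varphi_j'(\alpha_l)|^2\le4\int|\varphi_j'\varphi_j''|\lesssim2^{3j}\|\varphi_j\|_2^2.$$
Minkowski's inequality then yields
$$\sum_l|\varphi'(\beta_l)-\varphi'(\alpha_l)|^2\lesssim T^2. \tag{5}$$

Suppose the line contains $N$ disjoint crossing segments. Each contains a zero of $f$ and a point where $|\varphi'|\ge1/(16d)$. Group the segments into consecutive pairs. By Rolle's theorem, the convex hull of each pair contains a zero of $\varphi'$. If a last segment is left over, pair it with a point far beyond it where $|\varphi'|\le1/(32d)$. Eq. (5) now gives $N\lesssim T^2$. Since $N$ is an integer, Eq. (4) gives
$$N\le N^{q/2}\lesssim B^{q-2}W^2.$$
Each segment meets only $O(1)$ cubes $Q_z$, so a maximal disjoint family has $N\gtrsim J(x')$ members. Integrating over $x'$ completes the proof. □

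Next we construct an interpolant, one scale at a time.

**Lemma 2.6** *Let $\nu>0$. For a training set, let $N_l$ count the $z\in2^{-l}\mathbb Z^d$ for which $z+2^{-l}[-5,5]^d$ contains points of both classes. Then, for the kernel $K_\nu$,*
$$\|w^0\|\lesssim\sum_{l\ge0}2^{l\nu}\sqrt{N_l}.$$

**Proof** Distances in this proof are in the maximum norm. Take a smooth $\beta$ supported in $(-1,1)^d$ whose integer translates sum to 1. Let $y(z)$ be the label of a training point nearest to $z$. Put $g_{-1}=0$ and
$$g_l(x)=\sum_{z\in2^{-l}\mathbb Z^d}y(z)\beta(2^l(x-z)),\qquad\chi_l(x)=\sum_{z\text{ counted by }N_l}\beta(2^l(x-z)).$$
If a point of the other class lies within $4\cdot2^{-l}$ of $x_i$, then $\chi_l(x_i)=1$. Otherwise $l\ge1$ and $g_l(x_i)=g_{l-1}(x_i)=y_i$.

In both cases $h_l=\chi_l(g_l-g_{l-1})$ agrees with $g_l-g_{l-1}$ at $x_i$. Only finitely many $h_l$ are nonzero, and their sum interpolates the labels. The support of $h_l$ has measure $\lesssim N_l2^{-ld}$, and its derivatives of order $r$ are $O(2^{lr})$. Thus $\|h_l\|_{H^r}\lesssim2^{l(r-d/2)}\sqrt{N_l}$ for $r=0$ and $r=\lceil s\rceil$. Hölder's inequality in frequency gives the same bound for $r=s$. □

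We thus arrive at the main result.

**Theorem 2.2** *Let $0<\nu<1$ and $\theta=\frac12-\frac{1-\nu}{d-1}$. Then*
$$\rho_n(K_\nu)\asymp\rho_n^*(K_\nu)\asymp n^{-\theta}\qquad(n\ge2).$$
*The infimum of the exponents $\alpha$ for which some regular kernel has $\rho_n\gtrsim n^{-\alpha}$ equals $\frac12-\frac1{d-1}$. The same holds for $\rho_n^*$.*

**Proof** Let $A=\|w^E\|$, and let $n_1$ be the size of either class. Clearly $N_l\le11^dn_1$. Lemma 2.5, applied to $f^E(2^{-l}x)$, gives $N_l\lesssim(2^{-l\nu}A)^q$. By Lemma 2.6,
$$\|w^0\|\lesssim\sum_l2^{l\nu}\min\{n_1^{1/2},\ (2^{-l\nu}A)^{q/2}\}\lesssim A\,n_1^{1/2-1/q}=A\,n_1^\theta. \tag{6}$$
The second inequality holds because $q>2$, so the terms decay geometrically on both sides of $2^{l\nu}=An_1^{-1/q}$. Lemma 2.1 gives $\rho_n\gtrsim n^{-\theta}$, and Theorem 2.1 gives $\rho_n^*\lesssim n^{-\theta}$. The claims on the best exponent follow by letting $\nu\to0$ and using the first part of Theorem 2.1. □

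## 3 Sharp rates for multi-class classifications

With $k$ classes, let $w_i^E$ and $w_i^0$ be the normal vectors for class $i$ against the rest. As in [16], $\mathrm{Corr}_1$ is the average over $i$ of their correlations. Its worst case depends only on the average class size.

**Theorem 3.1** *Let $0<\nu<1$ and $2\le k\le n$. For the kernel $K_\nu$, the infimum of $\mathrm{Corr}_1$ over training sets with $k$ classes and at most $n$ points is $\asymp(n/k)^{-\theta}$, with constants independent of $k$.*

**Proof** If class $i$ has $n_i$ points, its correlation is $\gtrsim n_i^{-\theta}$ by Eq. (6). The lower bound follows from Jensen's inequality.

For the upper bound we may assume that $n/k$ is large. Put $m=\lfloor n/(k(d+1))\rfloor$ and $\delta=m^{-1/(d-1)}$. Take the points $u_j(z_l)$ of Lemma 2.2(ii), with $\Psi$ as in Theorem 2.1. Let $\mu$ be the signed measure with mass $c_j/m$ at each $u_j(z_l)$. We claim that
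$$\int|\hat\mu(\xi)|^2|\xi|^{-2s}d\xi\lesssim\delta^{d-1+2\nu}. \tag{7}$$
The region $|\xi|\ge1$ contributes $\lesssim\|V_m\|^2\lesssim\delta^{d-1+2\nu}$. The region $|\xi|<1$ contributes $\lesssim\delta^{2d}$, because $|\hat\mu(\xi)|\le(\delta|\xi|)^d$. This proves Eq. (7).

Place scaled copies of these points in $k$ subcubes of $I$ of side $r$ whose doubles are disjoint. In copy $i$, assign layer 0 to class $i$ and the other layers to class $i+1$, modulo $k$. Let $\lambda_i$ be the affine function equal to $j$ on layer $j$ of copy $i$. Let $\psi_i$ be a scaled smooth cutoff, equal to 1 on subcube $i$ and supported in its double. Then
$$-1+2\psi_i(1-\lambda_i)+2\psi_{i-1}\lambda_{i-1}$$
satisfies the SVM constraints for class $i$. Hence $\|w_i^E\|\lesssim r^{-\nu}\delta^{-1}$.

Now pull $w_i^0$ back from subcube $i$ to $I$. This multiplies its seminorm by $r^\nu$, and the pullback has integral 2 against $\mu$. Cauchy–Schwarz and Eq. (7) give $\|w_i^0\|\gtrsim r^{-\nu}\delta^{-(d-1)/2-\nu}$. By Lemma 2.1, every one of the $k$ correlations is $\lesssim\delta^{(d-1)/2+\nu-1}=m^{-\theta}$. □

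## 4 Generalization performance and discussions

A small margin does not by itself imply a large test error. In this section we show that layered data also cause errors on new points.

Let $\mathcal P_\gamma$ be the set of distributions on $I\times\{-1,1\}$ whose classes lie on opposite sides of a hyperplane in $\mathbb R^d$, at distance at least $\gamma$ from it. Let $\mathrm{err}(f)=P(yf(x)\le0)$. Training uses $n$ independent samples, and every method returns the constant label if only one class is seen. Linear SVM has expected error $O(d/n)$ on $\mathcal P_\gamma$ for every $\gamma$ [5]. The next theorem gives the best that regularized LS-SVM can do.

**Theorem 4.1** *Let $0<\gamma\le1/(24d)$ and $n\ge1$. With constants depending only on $d$,*
$$\inf_\Phi\ \inf_{C\ge1}\ \sup_{P\in\mathcal P_\gamma}\mathbb E\,\mathrm{err}(f^C)\asymp\min\Big\{1,\frac{\gamma^{1-d}}n\Big\},$$
*where $\Phi$ ranges over all Borel maps from $I$ into the unit ball of a separable Hilbert space. In the lower bound, one distribution serves for all $C\ge1$.*

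**Proof** We use a standard leave-one-out argument (compare [17]). Train on $n+1$ points. By the Sherman–Morrison formula, leaving out point $i$ multiplies its residual by $1+\ell_i$, where
$$\ell_i=\sup\Big\{f(x_i)^2:\ \sum_{j\ne i}f(x_j)^2+C\|w\|^2\le1\Big\}.$$
Since $|f(x_i)|\le|f(x_j)|+2\|w\|$, we have $\ell_i\le5$. Let $L_{n+1}$ be the minimum of Eq. (1) on the $n+1$ points. By exchangeability, the function trained on $n$ points satisfies
$$\mathbb E(f^C(x)-y)^2\le36\,\mathbb EL_{n+1}/(n+1). \tag{8}$$

*Upper bound.* Let $J$ be the least integer with $2^{-J}\sqrt d<2\gamma$. Give $\Phi$ one coordinate $\frac12\,2^{(j-J)/4}\mathbf 1_Q(x)$ for each cube $Q$ of the dyadic partition of $I$ at each level $0\le j\le J$. Then $\|\Phi\|\le1$.

Given the hyperplane, consider the maximal dyadic cubes that do not contain points at distance at least $\gamma$ on both of its sides. They partition $I$ and have levels at most $J$. There are $\lesssim2^{j(d-1)}$ of them at level $j$, since for $j\ge1$ their parents meet the hyperplane. So some decision function equals the label almost surely and has
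$$\|w\|^2\lesssim\sum_{j\le J}2^{j(d-1)}2^{(J-j)/2}\lesssim\gamma^{1-d}.$$
With $C=1$, Eq. (8) gives $\mathbb E\,\mathrm{err}(f^C)\lesssim\gamma^{1-d}/n$.

*Lower bound.* Put $\delta=4\gamma$ and $\kappa=\min\{1,\delta^{1-d}/n\}$, and let $\eta\le1/2$ be a positive constant chosen below. Lemma 2.2(i), with $\Psi=\Phi$ on $I$, gives layers with $\|V\|^2\lesssim\delta^{d-1}$. Define $P$ as follows, with $z$ uniform on each layer:

- layer 0 is negative and has mass $\kappa\eta$;
- each other layer is positive and has mass $\kappa(1-\eta)/d$;
- the point $e_d$ is positive and has mass $1-\kappa$.

Then $P\in\mathcal P_\gamma$. By Eq. (2), $\mathbb E\|w^C\|^2\le4\eta\kappa n\le4\eta\delta^{1-d}$, and so $\mathbb E|(w^C,V)|\lesssim\sqrt\eta$.

Let $\mathbb E_j$ average over the training set and a test point from layer $j$. Eqs. (2) and (8) bound the mean squared error by $144\eta\kappa$. Therefore
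$$\mathbb E_0(f^C+1)^2\le144,\qquad\mathbb E_j(f^C-1)^2\le288d\eta\quad(j\ge1).$$
Since $\mathbb E(w^C,V)=\sum_jc_j\mathbb E_j(f^C-1)$, we get $|\mathbb E_0f^C-1|\lesssim\sqrt\eta$. Fix $\eta$, depending only on $d$, so that $\mathbb E_0f^C\ge1/2$. By Cauchy–Schwarz,
$$\tfrac32\le\mathbb E_0(f^C+1)\le1+12\,\mathbb P_0(f^C\ge0)^{1/2}.$$
Hence $\mathbb E\,\mathrm{err}(f^C)\ge\kappa\eta/576$. □

Replacing $C\ge1$ by any other fixed positive lower limit changes only the constants. For Matérn kernels we can remove the limit altogether, which brings in Hard M-SVM. We can also compare with SVM on the same kernel.

**Theorem 4.2** *Fix the kernel $K_\nu$, with any $\nu>0$. There is $c>0$ such that, for all large $n$, some $P\in\mathcal P_\gamma$ with $\gamma\asymp n^{-1/(d-1)}$ satisfies*
$$\mathbb E\inf_{C\ge0}\mathrm{err}(f^C)\ge c,\qquad\mathbb E\,\mathrm{err}(f^E)\lesssim n^{-1+\frac d{s(d-1)}}\to0.$$

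**Proof** Fix an integer $p>s$ and put $\delta=1/\lfloor n^{1/(d-1)}\rfloor$, so that $n\delta^{d-1}\asymp1$. Use uniform distributions on the horizontal layers at heights $j\delta$, $j=0,\dots,p$. Layer 0 is negative with mass $\eta\le1/2$. The others are positive with mass $(1-\eta)/p$ each.

*SVM.* The affine separator shows that $\|w^E\|\lesssim1/\delta$, and then $|b^E|\lesssim1/\delta$. The unit ball of $H^s$ has an $\epsilon$-net in the uniform norm on $I$ with $\exp(O(\epsilon^{-d/s}))$ elements [3]. So $f^E$ is within $1/3$ of a member $g$ of a fixed family of size $N$, where $\log N\lesssim\delta^{-d/s}$.

The event $\{yg(x)<2/3\}$ contains all errors of $f^E$ and contains no training point. A union bound gives $\mathbb E\,\mathrm{err}(f^E)\le(1+\log N)/n$. This is the stated rate, and it tends to zero because $s>3/2\ge d/(d-1)$.

*LS-SVM.* In Lemma 2.6 we have $N_l\lesssim n_-$, and $N_l=0$ when $10\cdot2^{-l}<\delta$. Thus, for every $C$,
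$$\|w^C\|^2\le\|w^0\|^2\lesssim n_-\delta^{-2\nu}.$$
Partition $[0,1]^{d-1}\times[0,p\delta]$ into $\delta^{1-d}$ boxes $Q$ with horizontal side $\delta$. Let $E(Q)$ be the uniform distance on $Q$ from $f^C$ to the polynomials of degree less than $p$. Lemma 2.4 with $r=2$ gives, after scaling,
$$\sum_QE(Q)^2\lesssim\delta^{2\nu}\|w^C\|^2\lesssim n_-. \tag{9}$$

Rescale a box to $[0,1]^{d-1}\times[0,p]$. No nonzero polynomial of degree less than $p$ vanishes on the grid $\{\frac1{p+1},\dots,\frac p{p+1}\}^{d-1}\times\{1,\dots,p\}$. By compactness, there is $\epsilon_0>0$ such that the values of such a polynomial on any $\epsilon_0$-perturbation of the grid bound its supremum on the box, up to a constant.

Call $Q$ *good* if its positive training points contain such a perturbation. Each of the $p^d$ neighborhoods of grid points has probability $\gtrsim1/n$. Splitting the sample into $p^d$ groups, one for each neighborhood, shows that $Q$ is good with probability at least some $\kappa_1>0$ independent of $\eta$. On a good box,
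$$\sup_Q|f^C-1|^2\lesssim E(Q)^2+\sum_{x_i\in Q}(f^C(x_i)-y_i)^2.$$

By Eqs. (2) and (9), at most $\kappa_2n_-$ good boxes have $\sup_Q|f^C-1|\ge1$, where $\kappa_2$ is independent of $C$ and $\eta$. On every other good box $f^C>0$, so all of its negative mass $\eta\delta^{d-1}$ is misclassified. Consequently
$$\mathbb E\inf_{C\ge0}\mathrm{err}(f^C)\ge\eta\,(\kappa_1-\kappa_2\eta n\delta^{d-1}),$$
which is bounded away from zero for a small fixed $\eta$. □

Smoother kernels do not help the correlation. For the Gaussian kernel, take three equally spaced collinear points $x_0,x_1,x_2$ with labels $-1,1,1$. Put $v=\Phi(x_1)-\Phi(x_0)$ and $e=\Phi(x_2)-2\Phi(x_1)+\Phi(x_0)$. As the spacing tends to zero, $\|e\|=o(\|v\|)$. Then $2v/\|v\|^2$ is eventually a feasible normal vector for SVM, while $(w^0,e)=-2$. Lemma 2.1 gives $\rho_3=0$.

These are worst-case statements for fixed $d$ and growing $n$. They are compatible with the experiments of [16], in which the dimension far exceeds the sample size.

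## 5 Conclusions

For Matérn kernels with $0<\nu<1$ and $d\ge3$, the worst-case correlation between SVM and LS-SVM has order $(n/k)^{-1/2+(1-\nu)/(d-1)}$. In the binary case, no regular kernel improves on the limiting exponent as $\nu\to0$, and tuning the regularization does not improve the order of the margin. The gap extends to classification error on noiseless, linearly separable data.

Theorem 4.1 assumes regularization bounded away from zero, and Theorem 4.2 removes this assumption only for Matérn kernels. We do not know whether some other kernel, used with vanishing regularization, can beat the rate $\gamma^{1-d}/n$.

## References

[1] N. Ardeshir, C. Sanford, and D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. In *NeurIPS*, 2021.

[2] M. Belkin, S. Ma, and S. Mandal. To understand deep learning we need to understand kernel learning. In *ICML*, 2018.

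[3] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

[4] G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 97, 1991.

[5] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[6] B. Chazelle, J. Matoušek, and M. Sharir. An elementary approach to lower bounds in geometric discrepancy. *Discrete & Computational Geometry*, 13, 1995.

[7] A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

[8] D. Hsu, V. Muthukumar, and J. Xu. On the proliferation of support vectors in high dimensions. In *AISTATS*, 2021.

[9] W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

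[10] P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

[11] C. Kaushik, A. D. McRae, M. A. Davenport, and V. Muthukumar. New equivalences between interpolation and SVMs: Kernels and structured features. arXiv:2305.02304, 2023.

[12] T. Liang and B. Recht. Interpolating classifiers make few mistakes. arXiv:2101.11815, 2021.

[13] V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, and A. Sahai. Classification vs regression in overparameterized regimes: Does the loss function matter? *Journal of Machine Learning Research*, 22, 2021.

[14] A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *COLT*, 2019.

[15] J. Peetre. *New Thoughts on Besov Spaces*. Duke University, 1976.

[16] J. Ye and T. Xiong. SVM versus Least Squares SVM. In *AISTATS*, 2007.

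[17] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15, 2003.
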